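# Gradient statistic: unbiased estimation and a dimension-free chi-square approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The chi-square approximation to the gradient statistic and its Bartlett-type correction are derived for a fixed number of parameters. Both can fail when that number grows as a power of the sample size $n$. We show that, in log-concave exponential families, the failure disappears when the two maximum likelihood estimators in the statistic are replaced by unbiased ones. The family may have $p\le\exp(n^{3/4})$ parameters, and the null hypothesis may impose any $q\le\exp(n^{1/8})$ linear restrictions on the natural parameter. The resulting chi-square test has size error at most $C/n$, where $C$ is an absolute constant. This order is optimal, and the test has the local power of the efficient score test. We also prove that the unbiased estimator attains the Cramér–Rao bound within a factor $1+C/n$, in every direction, as soon as $n\ge C\log(2p)$. Several examples are worked out.

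*Key-words:* Bartlett-type correction; Fisher information; Gradient statistic; High dimension; Log-concavity; Nuisance parameters.

## 1 Introduction

Likelihood ratio, Wald and score tests are usually referred to a chi-square distribution, and so is the gradient test of Terrell (2002). The approximation tends to deteriorate as parameters are added to the model. The gradient statistic has a feature that can be used against this difficulty: it is the product of a score and an estimator, and neither factor has to come from maximum likelihood.

Let $x_1,\ldots,x_n$ be independent vectors in $\mathbb R^p$ with Lebesgue density
$$
f(x;\theta)=\exp\{\theta^\top x-\Lambda(\theta)\}\,h(x).\tag{1}
$$
We call the family *log-concave* if $h$ is a log-concave function. We assume no smoothness of $h$ and no independence between coordinates. For instance, $h$ may be the indicator of any convex body. Write $\theta=(\theta_1^\top,\theta_2^\top)^\top$, with $\theta_1$ of dimension $q$, and partition $t=\sum_i x_i$ in the same way. The null hypothesis is $\mathcal H_0:\theta_1=\theta_{10}$. Every linear hypothesis on $\theta$ takes this form after a linear change of coordinates. If $\widehat\theta$ and $\widetilde\theta$ are the unrestricted and restricted maximum likelihood estimators, the gradient statistic is
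$$
S=\{t_1-E_{\widetilde\theta}(t_1)\}^\top(\widehat\theta_1-\theta_{10}).
$$

For general regular models with $p$ fixed, Vargas, Ferrari and Lemonte (2013) expanded the null distribution of $S$ to order $n^{-1}$. Following Cordeiro and Ferrari (1991), they also constructed a Bartlett-type corrected statistic $S^*$. Their coefficients $A_1,A_2,A_3$ and their remainder depend on the model, so the expansion does not say how many parameters the test can tolerate.

That question has been studied mainly for the likelihood ratio. Portnoy (1988) justified the chi-square approximation in exponential families, under moment conditions, when $p^{3/2}/n\to0$. The same boundary appears in recent work on logistic regression (Chardon, Pathak and Zhivotovskiy, 2026; Naumov et al., 2026). For several normal-theory tests, He et al. (2021) found the exact boundaries and showed that the Bartlett correction moves them without removing them. Koltchinskii (2022) obtained efficient estimators in log-concave exponential families by bias reduction, for $p$ at most a power of $n$ smaller than one. More is known when the nuisance parameters belong to independent strata, where conditioning eliminates any number of them (Andersen, 1970; Sartori, 2003).

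Terrell (2002) suggested that a less biased estimator should bring the gradient statistic closer to its limit. Lemonte and Ferrari (2012) left the effect of such a replacement as a question for future work. We remove the bias from both factors. Let $h_n$ be the $n$-fold convolution of $h$, and define
$$
\check\theta=-\nabla\log h_n(t),\qquad
S_u=\{t_1-E_{\theta_{10}}(t_1\mid t_2)\}^\top(\check\theta_1-\theta_{10}).\tag{2}
$$
The conditional expectation does not involve $\theta_2$. Under $\mathcal H_0$ it is the minimum variance unbiased estimator of $E(t_1)$. The statistic $\check\theta$ is the classical unbiased estimator of $\theta$ given by integration by parts (see Hudson, 1978). Like $S$, the statistic $S_u$ uses no information matrix.

We prove that the null distribution of $S_u$ is chi-square up to an error $C/n$ at all the usual critical values. A single constant $C$ serves for all log-concave families and all linear hypotheses, and both $p$ and $q$ may grow faster than any power of $n$. We know of no earlier result of this kind for a general class of models with nuisance parameters.

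Edgeworth expansions of the joint density are not available in these dimensions, since the law of $t$ can be nearly singular with respect to its normal approximation. We expand the score function of $t$ instead, one direction at a time. The main external input is the recently proved Kannan–Lovász–Simonovits inequality. We combine it with the Stein kernels of Courtade, Fathi and Pananjady (2019), with projection arguments in the spirit of Johnson and Barron (2004), and with Stein's method. Fang and Koike (2022) used related tools for normal approximation of log-concave sums.

Section 2 states the results. Sections 3 and 4 treat examples without and with nuisance parameters, and Section 5 discusses the scope of the theory. The proofs are in two appendices.

## 2 The main result

Throughout, $C$, $c$ and $n_0$ are positive absolute constants, and $C$ and $c$ may change from line to line. Let $G_q$ be the $\chi^2_q$ distribution function. Let $K=\nabla^2\Lambda(\theta)$ be the Fisher information of one observation, and put $K_{11\cdot2}=K_{11}-K_{12}K_{22}^{-1}K_{21}$. As a benchmark we use the efficient score statistic at the true null parameter,
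$$
Q=n^{-1}e^\top K_{11\cdot2}^{-1}e,\qquad
e=t_1-E_\theta(t_1)-K_{12}K_{22}^{-1}\{t_2-E_\theta(t_2)\}.
$$
It cannot be computed unless $\theta_2$ is known.

**Theorem 1.** *Let the family* (1) *be log-concave, and suppose that*
$$
n\ge n_0,\qquad \log p\le n^{3/4},\qquad \log q\le n^{1/8}.\tag{3}
$$
*Then, at every parameter value satisfying $\mathcal H_0$, we have $E(S_u)=q$, $E|S_u-Q|\le C(q/n)^{1/2}$, and*
$$
\sup_{x\ge q/4}\bigl|\Pr(S_u\le x)-G_q(x)\bigr|\le\frac Cn.\tag{4}
$$

*Proof.* See Appendix 1. ∎

Example 1 shows that the order $n^{-1}$ cannot be improved, and that a neighbourhood of $x=0$ has to be excluded when $q=1$.

The proof rests on the following property of $\check\theta$. Inequalities between matrices refer to the positive semidefinite order.

**Theorem 2.** *Let the family* (1) *be log-concave, and let $n\ge C\log(2p)$. Then $\check\theta$ is unbiased and, for every $\theta$,*
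$$
K^{-1}\preceq n\operatorname{Cov}(\check\theta)\preceq\Bigl(1+\frac Cn\Bigr)K^{-1}.\tag{5}
$$

*Proof.* See Appendix 2. ∎

In probabilistic terms, (5) is a central limit theorem for the Fisher information matrix in operator norm. Johnson and Barron (2004) and Artstein et al. (2004) obtained the rate $n^{-1}$ in dimension one, for summands with a spectral gap and finite Fisher information. For log-concave vectors, Maitre (2026) obtained the bound $Cp/n$ in relative entropy. In Theorem 2 the summands may have infinite Fisher information for location, and each direction is controlled separately.

The median of $\chi^2_q$ exceeds $q/4$, so (4) has an immediate consequence.

**Corollary 1.** *Assume* (3), *and let $0<\gamma\le1/2$. The test that rejects when $S_u>G_q^{-1}(1-\gamma)$ has rejection probability within $C/n$ of $\gamma$ throughout $\mathcal H_0$. Its inversion gives a confidence set for $\theta_1$ with coverage error at most $C/n$ over the whole parameter space.*

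This accuracy costs no local power.

**Corollary 2.** *Fix $0<\gamma\le 1/2$. Consider log-concave families satisfying* (3) *as $n\to\infty$, with null parameter values $\theta$. The level-$\gamma$ chi-square tests based on $S_u$ and $Q$ disagree with probability tending to zero, both under $\theta$ and under any contiguous sequence of distributions.*

*In particular, let $q$ be fixed, and take alternatives $\theta+n^{-1/2}\xi$ with $\xi^\top K\xi$ bounded and $\xi_1^\top K_{11\cdot2}\xi_1\to\lambda$. Then $S_u$ converges in distribution to the noncentral $\chi^2_q$ law with noncentrality $\lambda$.*

The proof is given at the end of Appendix 1.

## 3 Simple null hypotheses

When $q=p$ there is no conditioning, and the first factor in (2) is the ordinary score.

**Example 1.** *(Exponential distributions)*

Let the coordinates of $x$ be independent exponential variables, and test that all $q$ rates equal one. Write $t_j$ for the coordinates of $t$. Then $h_n\propto\prod_j t_j^{n-1}$, and
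$$
S=\sum_{j=1}^q\frac{(t_j-n)^2}{t_j},\qquad
S_u=\sum_{j=1}^q\frac{(t_j-n)(t_j-n+1)}{t_j}.
$$
The summands of $S$ have mean $n/(n-1)$ and bounded variance. Hence the size of the ordinary gradient test tends to one if $q/n^2\to\infty$.

The coefficients of Vargas et al. (2013) add over independent components, so here $(A_1,A_2,A_3)=(12q,15q,5q)$. With $s=S/q$, their corrected statistic satisfies
$$
\frac{S^*}{q}=s\Bigl\{1-\frac{2+5s+5s^2}{12n}\Bigr\}+O_p\Bigl(\frac1{nq}\Bigr)
=1-\frac{5}{4n^2}+O(n^{-3})+O_p(q^{-1/2}).
$$
The size of the corrected test therefore tends to zero if $q/n^4\to\infty$. By Theorem 1, the test based on $S_u$ remains accurate in both regimes.

This example also shows that our rates are sharp. First, $n\operatorname{Var}(\check\theta_j)=n/(n-2)$, so the order in (5) is attained. Next, the summands of $S_u$ have mean $1$, variance $2n/(n-2)$ and bounded third absolute moments. For $q=n^4$ and $x=q+z(2q)^{1/2}$, the Berry–Esseen theorem gives
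$$
\Pr(S_u\le x)-G_q(x)=-z\phi(z)/n+O(n^{-2}),
$$
where $\phi$ is the standard normal density. Finally, when $q=1$, the statistic $S_u$ is negative for $n-1<t<n$. This event has probability of order $n^{-1/2}$.

**Example 2.** *(Normal covariance matrix)*

Take $N=n(k+1)$ observations from $N_k(0,\Omega^{-1})$. Let $x_i$ be the sum of outer products in the $i$th group of $k+1$ observations. Then $h$ is the indicator of the positive definite cone, $p=k(k+1)/2$, and $h_n\propto(\det t)^{(N-k-1)/2}$. For the hypothesis $\Omega=I$,
$$
S_u=\tfrac12\operatorname{tr}\bigl[(t-NI)\{I-(N-k-1)t^{-1}\}\bigr].
$$
The size error is at most $Ck/N$ whenever $N\ge Ck\log^8(2k)$. For comparison, the likelihood ratio tests on covariance matrices studied by He et al. (2021) require $k=o(N^{1/2})$, or $k=o(N^{2/3})$ after Bartlett correction.

## 4 Models with nuisance parameters

**Example 3.** *(Normal variance with many means)*

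This is a version of the problem of Neyman and Scott (1948). Let $x=(v+|y|^2,y)$, where $y\sim N_r(\mu,\sigma^2I)$ and $v\sim\sigma^2\chi^2_2$ are independent. Then $h$ is the indicator of a solid paraboloid. The hypothesis is $\sigma^2=1$, so $q=1$ and $p=r+1$.

Put $N=n(r+2)$, $\nu=N-r$ and $s=t_1-|t_2|^2/n$. Under $\mathcal H_0$, $s\sim\chi^2_\nu$. The two statistics are
$$
S=\frac{(s-N)^2}{2s},\qquad S_u=\frac{(s-\nu)(s-\nu+2)}{2s}.
$$
Although only one restriction is tested, $S$ diverges in probability when $p/n\to\infty$. The statistic $S_u$ keeps its $\chi_1^2$ limit.

**Example 4.** *(Regression with replication)*

Let independent responses $y_j$ come from one-parameter log-concave families with natural parameters $z_j^\top\theta$, and let the design have rank $p$. Linear images preserve log-concavity, so $x=\sum_jz_jy_j$ follows a log-concave family. Theorem 1 applies to $n$ replicates of the design, with no further condition on the covariates.

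For instance, to test the equality of $p$ exponential means from samples of size $n$, with totals $t_j$ and average total $\bar t$, one obtains
$$
S_u=(n-1)\Bigl(\bar t\sum_{j=1}^p t_j^{-1}-p\Bigr),\qquad q=p-1.
$$

**Example 5.** *(Sphericity)*

In the model of Example 2, the hypothesis that $\Omega$ is a multiple of $I$ is linear. Here
$$
S_u=\frac{N-k-1}{2}\Bigl\{\frac{\operatorname{tr}(t)\operatorname{tr}(t^{-1})}{k}-k\Bigr\},\qquad q=\frac{k(k+1)}2-1.
$$
The size error is again at most $Ck/N$ when $N\ge Ck\log^8(2k)$. The same bound holds for every other linear hypothesis on $\Omega$.

## 5 Discussion

In the expansion of Vargas et al. (2013), the coefficient $A_1$ describes the error in the mean of $S$. In Example 1 this error, rather than the shape of the distribution, destroys the test as the dimension grows. The Bartlett-type correction removes only its leading term. Unbiased estimation removes it exactly, and Theorem 1 shows that the remaining error is then at most $C/n$ throughout the range (3).

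Exact conditional tests exist in principle in every family (1). Our results add two facts. The unconditional chi-square reference is already accurate to order $n^{-1}$. Also, conditioning on a very large nuisance statistic loses no local power beyond the usual reduction from $K_{11}$ to $K_{11\cdot2}$.

The theory has limits. It concerns continuous log-concave observations and linear hypotheses on the natural parameter, so it does not cover logistic or Poisson regression. Outside models with explicit convolutions, the two factors of $S_u$ must be evaluated numerically. The exponents in (3) come from the proof and are not claimed to be optimal. Whether a Bartlett-type correction of $S_u$ reduces the error to $o(n^{-1})$ with the same uniformity remains open.

## Appendix 1

### Proof of Theorem 1

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors and tensors. The $L^k$ norm is $\|\cdot\|_k$, and $\|\cdot\|=\|\cdot\|_2$. The symbol $O_k(a)$ denotes a random element with $L^k$ norm at most $Ca$. A *test function* is a smooth function whose derivatives of all orders grow at most polynomially.

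A random vector is *isotropic* if it has mean zero and identity covariance. We use two known results for an isotropic log-concave vector $X$ of any dimension.

**(P)** There is an absolute constant $\beta\ge1$ such that $\operatorname{Var}F(X)\le\beta E|\nabla F(X)|^2$ for locally Lipschitz $F$. This is the Kannan–Lovász–Simonovits inequality (Bizeul, Klartag and Lehec, 2026, Theorem 1.1; see also Balasubramanian and Kasiviswanathan, 2026).

**(M)** A scalar or vector polynomial $P$ of degree at most $k$ satisfies $\|P(X)\|_8\le C^k\|P(X)\|_1$ (Carbery and Wright, 2001).

Standardise the observations by
$$
X_i=A(x_i-E_\theta x_i),\qquad
A=\begin{pmatrix}K_{11\cdot2}^{-1/2}&-K_{11\cdot2}^{-1/2}K_{12}K_{22}^{-1}\\0&K_{22}^{-1/2}\end{pmatrix}.
$$
Then $X_i$ and $Z=n^{-1/2}\sum_iX_i$ are isotropic and log-concave. Write $Z=(V,W)$, with $V\in\mathbb R^q$, and put $m=E(V\mid W)$. Let $\rho$ be minus the gradient of the log-density of $Z$, evaluated at $Z$, and let $\rho_1$ consist of its first $q$ coordinates. We have $\check\theta-\theta=n^{-1/2}A^\top\rho$. Under $\mathcal H_0$, therefore,
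$$
S_u=(V-m)^\top\rho_1,\qquad Q=|V|^2.
$$

Appendix 2 uses only (P), (M) and this notation from the present appendix. It proves that, for $n\ge C\log(2p)$,
$$
E\nabla F(Z)=E\{F(Z)\rho\},\qquad \|v^\top(\rho-Z)\|\le Cn^{-1/2}|v|.\tag{6}
$$
Here $v$ is any fixed vector, and $F$ is locally Lipschitz with $F$ and $\nabla F$ of polynomial growth. In particular, $E(V^\top\rho_1)=q$ and $E(\rho_1\mid W)=0$. Hence $E(S_u)=q$.

For a polynomial vector field $u$, put $\delta u=u^\top\rho-\operatorname{div}u$. By (6),
$$
E(F\,\delta u)=E(u^\top\nabla F).\tag{7}
$$
Vectors in $\mathbb R^q$ are regarded as vectors in $\mathbb R^p$ by appending zeros.

Let $\mathcal A_k$ be the Appell tensors of $Z$. They are defined as follows: for symmetric $T$ of order $k$, the polynomial $\langle T,\mathcal A_k\rangle$ has leading term $\langle T,Z^{\otimes k}\rangle$, and its derivatives of orders $0,\ldots,k-1$ have mean zero. With $\kappa=E(X_1^{\otimes3})$,
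$$
\mathcal A_1=Z,\qquad \mathcal A_2=ZZ^\top-I,\qquad \mathcal A_3=H-n^{-1/2}\kappa,
$$
where $H_{abc}=Z_aZ_bZ_c-I_{ab}Z_c-I_{ac}Z_b-I_{bc}Z_a$. Repeated use of (P) gives, for every $n\ge1$,
$$
\|\langle T,\mathcal A_k\rangle\|\le k!\,\beta^{k/2}|T|.\tag{8}
$$

Put $d_0=\lceil2n^{1/8}\rceil$. Fix $1\le d\le d_0$, and let $\epsilon=3\beta d^{3/2}n^{-1/2}$. For a scalar or vector test function $F=F(Z)$, define
$$
c_j=E\nabla^jF,\qquad a_j=(j!)^{-1/2}\bigl\|E(\nabla^jF\mid X_1,\ldots,X_d)\bigr\|.
$$
Let $\Pi_lF$ be the component of degree $l$ in the Hoeffding decomposition with respect to $X_1,\ldots,X_n$. Finally, put $\gamma_k=\prod_{0\le i<k}(1-i/n)$.

**Lemma 1.** *For $j\le2d+1$ and $l\le d$,*
$$
a_j\le C^j\|F\|,\qquad
a_j\le\frac{|c_j|}{\sqrt{j!}}+\epsilon a_{j+1},\qquad
\|\Pi_lF\|\le\sum_{r=0}^l\epsilon^ra_{l+r}.\tag{9}
$$
*If $F$ is scalar and $T$ is symmetric of order $k\le d$, then*
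$$
\bigl|E\{\langle T,\mathcal A_k\rangle F\}-\gamma_k\langle T,c_k\rangle\bigr|
\le2d^2\sqrt{k!}\,|T|\sum_{j=0}^{2d}\epsilon^{\max(1,|j-k|)}a_j.\tag{10}
$$

*Proof.* For $j\ge1$, divide $X_{d+1},\ldots,X_n$ into $j$ blocks of size at least $n/(4j)$. By (3), this size exceeds $C\log(2p)$, so (6) applies to each block. Thus the sum of block $i$, divided by $n^{1/2}$, has a score $\rho^{(i)}$ whose second moment matrix is at most $CjI$. Integrating by parts once in each block gives
$$
E(\nabla^jF\mid X_1,\ldots,X_d)=E(F\,\rho^{(1)}\otimes\cdots\otimes\rho^{(j)}\mid X_1,\ldots,X_d).
$$
By independence, the tensor product has second moment matrix at most $(Cj)^jI$. The Cauchy–Schwarz inequality and $j^j\le e^jj!$ give the first bound in (9). The second is (P) applied to $(X_1,\ldots,X_d)$.

Let $E_i$ denote integration over $X_i$. Write $I-E_i=L_i+M_i$, where $L_ig=X_i^\top E_i\nabla_ig$. Isotropy gives $\|L_ig\|\le\|\nabla_ig\|$. Both $M_ig$ and its gradient in $X_i$ have $E_i$-mean zero, so (P) gives $\|M_ig\|\le\beta\|\nabla_i^2g\|$.

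The Hoeffding kernel of degree $l$ is
$$
\prod_{i\le l}(L_i+M_i)\,E(F\mid X_1,\ldots,X_l).
$$
On expanding the product, the term containing no $M_i$ is $n^{-l/2}\langle c_l,X_1\otimes\cdots\otimes X_l\rangle$. A term containing $r$ of them has norm at most $\beta^rn^{-(l+r)/2}\sqrt{(l+r)!}\,a_{l+r}$. Define
$$
\mathcal U_l(T)=n^{-l/2}\sum_{i_1<\cdots<i_l}\langle T,X_{i_1}\otimes\cdots\otimes X_{i_l}\rangle,
\qquad\text{so that}\quad \|\mathcal U_l(T)\|^2=\frac{\gamma_l|T|^2}{l!}.
$$
Kernels on different subsets of the sample are orthogonal. Since $\binom nl\le n^l/l!$, $\binom lr\le d^r$ and $(l+r)!/l!\le(2d)^r$, we obtain
$$
\|\Pi_lF-\mathcal U_l(c_l)\|\le\sum_{r=1}^l\epsilon^ra_{l+r}.\tag{11}
$$
As $|c_l|\le\sqrt{l!}\,a_l$, this proves the third bound in (9).

Now let $P=\langle T,\mathcal A_k\rangle$ and $\sigma=\sqrt{k!}\,|T|$. The second bound in (9) gives $a_j(P)\le\epsilon^{k-j}\sigma$ for $j\le k$, and $a_j(P)=0$ for $j>k$. It follows that $\Pi_kP=\mathcal U_k(k!T)$ and that $\|\Pi_lP\|\le d\epsilon^{k-l}\sigma$ for $l<k$. Also, $\Pi_lP=0$ for $l>k$.

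Expand $E(PF)=\sum_lE(\Pi_lP\,\Pi_lF)$, and use (9) and (11). The left side of (10) is at most
$$
\sigma\sum_{r=1}^k\epsilon^ra_{k+r}+d\sigma\sum_{l<k}\sum_{r=0}^l\epsilon^{k-l+r}a_{l+r}.
$$
Each $a_j$ appears at most $d$ times in the double sum, and always with exponent at least $\max(1,|j-k|)$. This proves (10). ∎

Taking $d=3$ in Lemma 1 gives
$$
\bigl|E\{\langle T,\mathcal A_k\rangle F\}-\langle T,c_k\rangle\bigr|\le Cn^{-1/2}|T|\,\|F\|,\qquad k\le3.\tag{12}
$$

Let $\mathcal P_d$ be the space of polynomials in $Z$ of degree at most $d$, and put
$$
\lambda_d=50d^2\epsilon=150\beta d^{7/2}n^{-1/2}.
$$
For $d\le d_0$ we have $\lambda_d\le Cn^{-1/16}$. The next lemma approximates scores and conditional means by polynomials, with no dependence on dimension.

**Lemma 2.** *Let $1\le k\le d\le d_0$, and let $u$ be a polynomial vector field of degree at most $k$.*

*(a) $\|\delta u\|\le C^k\|u\|$. Moreover, $\|\nabla P\|\le C^k\|P\|$ for $P\in\mathcal P_k$.*

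*(b) The $L^2$ distance from $\delta u$ to $\mathcal P_d$ is at most $C^d\lambda_d^{d-k}\|u\|$.*

*(c) Each coordinate of $m$ is within $L^2$ distance $(C\lambda_d)^d$ of a polynomial in $W$ of degree at most $d$.*

*Proof.* The field $u$ has no Hoeffding component of degree above $k$. Also, $a_j(\nabla F)=\sqrt{j+1}\,a_{j+1}(F)$. Hence (7) and (9) give
$$
|E(F\,\delta u)|\le\|u\|\sqrt{2k+1}\sum_{l=0}^k\sum_{r=0}^l\epsilon^ra_{l+r+1}.\tag{13}
$$
The first bound in (9) now proves the first assertion of (a), by duality. The second assertion follows from $\|\nabla P\|^2=E\{P\,\delta(\nabla P)\}$.

Next let $F$ be a test function orthogonal to $\mathcal P_d$. Such functions are dense in $\mathcal P_d^\perp$. For $i\le d$, apply (10) with $T=c_i$. Since $\gamma_i\ge1/2$, the second bound in (9) yields
$$
a_i\le5d^2\sum_{j=0}^{2d}\epsilon^{\max(1,|j-i|)}a_j
\le\sum_{j=0}^{2d}(\lambda_d/10)^{\max(1,|j-i|)}a_j.
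$$
Let $M=\max_{j\le2d+1}\lambda_d^ja_j$. Since $\lambda_d\le1$, the last inequality implies
$$
\lambda_d^ia_i\le(1/9+1/10+1/9)M\le M/2,\qquad i\le d.
$$
The maximum defining $M$ is therefore attained at some $j>d$. The first bound in (9) then gives $M\le(C\lambda_d)^{d+1}\|F\|$. In other words,
$$
a_j\le C^{d+1}\lambda_d^{d+1-j}\|F\|,\qquad j\le2d+1.\tag{14}
$$
Substitution in (13) proves (b).

For (c), let $F=F(W)$ be orthogonal to the polynomials in $W$ of degree at most $d$. The last $p-q$ coordinates of the $X_i$ form an isotropic log-concave sample, so (14) applies to $F$. Each coordinate $V_a$ has Hoeffding degree one. Therefore
$$
|E(m_aF)|=|E(V_aF)|\le\|\Pi_1F\|\le a_1+\epsilon a_2\le(C\lambda_d)^d\|F\|.\qquad∎
$$

We can now expand $S_u$. Define
$$
\kappa'_{abc}=\kappa_{abc}1\{a\le q\},\qquad
\kappa''_{abc}=\kappa_{abc}1\{a\le q,\ b>q,\ c>q\},\qquad
\omega_c=\sum_{a\le q}\kappa_{aac}.
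$$
By (8) with $n=1$, we have $|\langle\kappa,v\otimes M\rangle|\le C|v||M|$ for every vector $v$ and matrix $M$. Hence $|\kappa'|$, $|\kappa''|$ and $|\omega|$ are at most $C\sqrt q$. Put
$$
B_a=\sum_{b,c}\kappa''_{abc}(Z_bZ_c-I_{bc}),\qquad
D=-\omega^\top Z-\tfrac12\langle\kappa'+\kappa'',\mathcal A_3\rangle.
$$
By (8), Lemma 2(a) and (M), each of $B$, $D$, $\nabla D$ and $Q-q$ is $O_8(\sqrt q)$.

**Lemma 3.** *There are polynomials $\bar m(W)\in\mathbb R^q$ and $\bar S(Z)\in\mathbb R$ such that, with $u=V-\bar m$,*
$$
E|S_u-\bar S|+E|q+\delta u-\bar S|\le n^{-4},\tag{15}
$$
$$
\bar m=\frac{B}{2\sqrt n}+O_8\Bigl(\frac{\sqrt q}n\Bigr),\qquad
\bar S=Q+\frac D{\sqrt n}+\Delta,\tag{16}
$$
*where both $\Delta$ and $\nabla\Delta$ are $O_8(\sqrt q/n)$.*

*Proof.* We repeatedly meet sums of the form $\sum_{k=k_0}^{d_0}C^k\lambda_k^{k-s}$, with $s=1$ or $2$. Such a sum is at most twice its first term, because the ratio of consecutive terms is $O(n^{-1/16})$.

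Let $m^{(k)}$ be the orthogonal projection of $m$ on the polynomials in $W$ of degree at most $k$, and set $\bar m=m^{(d_0)}$. By isotropy, $m^{(1)}=0$. Thus $u=\sum_{k=1}^{d_0}u_k$, where $u_1=V$ and $u_k=m^{(k-1)}-m^{(k)}$ for $k\ge2$. Lemma 2(c) gives
$$
\|u_k\|\le\sqrt q\,(C\lambda_k)^{k-1}.\tag{17}
$$
Apply Lemma 2(b) to the terms with $k\le j$, and Lemma 2(a) to the others. This gives
$$
\operatorname{dist}(\delta u,\mathcal P_j)\le\sqrt q\,C^j\lambda_j^{j-1},\qquad 1\le j\le d_0.\tag{18}
$$

Let $S^{(j)}$ be the orthogonal projection of $q+\delta u$ on $\mathcal P_j$, and set $\bar S=S^{(d_0)}$. We have $S_u-q-\delta u=(\bar m-m)^\top\rho_1$ and $\|\rho_1\|\le C\sqrt q$. By Lemma 2(c) and (18), the left side of (15) is at most $q(C\lambda_{d_0})^{d_0-1}\le qe^{-d_0}$. By (3), this is at most $n^{-4}$.

For a quadratic polynomial $F(W)$ and $a\le q$, (12) gives
$$
E(m_aF)=E(V_aF)=\frac1{2\sqrt n}\sum_{b,c}\kappa''_{abc}(c_2)_{bc}
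=\frac{E(B_aF)}{2\sqrt n}+O\Bigl(\frac{\|F\|}n\Bigr).
$$
Hence $m^{(2)}=B/(2\sqrt n)+O_2(\sqrt q/n)$. Together with (17) for $k\ge3$ and (M), this proves the first part of (16).

By (18), $\|S^{(j)}-S^{(j-1)}\|\le\sqrt q\,C^j\lambda_j^{j-2}$. Sum over $j\ge4$, using Lemma 2(a) and (M). This shows that $\bar S-S^{(3)}$ and its gradient are $O_8(\sqrt q/n)$. It remains to identify $S^{(3)}$.

Let $F=\sum_{j\le3}\langle c_j,\mathcal A_j\rangle/j!$ be a cubic polynomial with $\|F\|=1$. Then $|c_j|\le C$ and $\|\nabla F\|\le C$. Put $J=\operatorname{diag}(I_q,0)$. Direct calculation gives
$$
E(V^\top\nabla F)=\langle J,c_2\rangle+\frac{\langle\kappa',c_3\rangle}{2\sqrt n}.
$$
The first part of (16), with (12) applied to each coordinate of $\nabla F$, gives
$$
E(\bar m^\top\nabla F)=\frac{\langle\kappa'',c_3\rangle}{2\sqrt n}+O\Bigl(\frac{\sqrt q}n\Bigr).
$$
Let $\kappa^{(4)}$ and $\kappa^{(5)}$ be the fourth and fifth cumulant tensors of $X_1$. Then
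$$
\begin{aligned}
E\{(Q-q)\langle c_1,\mathcal A_1\rangle\}&=n^{-1/2}\omega^\top c_1,\\
E\{(Q-q)\langle c_2,\mathcal A_2\rangle\}&=2\langle J,c_2\rangle+n^{-1}\langle\kappa^{(4)},J\otimes c_2\rangle,\\
E\{(Q-q)\langle c_3,\mathcal A_3\rangle\}&=6n^{-1/2}\langle\kappa',c_3\rangle+n^{-3/2}\langle\kappa^{(5)},J\otimes c_3\rangle.
\end{aligned}
$$
The same identities for $n=1$, together with (8), show that the contractions involving $\kappa^{(4)}$ and $\kappa^{(5)}$ are $O(\sqrt q)$. By (7), and then (12),
$$
\begin{aligned}
E\{(S^{(3)}-Q)F\}
&=-n^{-1/2}\bigl\{\omega^\top c_1+\tfrac12\langle\kappa'+\kappa'',c_3\rangle\bigr\}+O(\sqrt q/n)\\
&=n^{-1/2}E(DF)+O(\sqrt q/n).
\end{aligned}
$$
Thus the cubic polynomial $S^{(3)}-Q-n^{-1/2}D$ is $O_2(\sqrt q/n)$. Lemma 2(a) and (M) complete the proof. ∎

Lemma 3 gives $E|S_u-Q|\le C(q/n)^{1/2}$. We prove (4) in three steps. Fix $y\ge q/5$.

**Step 1.** We bound the solution of the Stein equation
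$$
2xg'(x)+(q-x)g(x)=1\{x\le y\}-G_q(y).\tag{19}
$$
Let $f_q=G_q'$. For $x>0$, take
$$
g(x)=\frac{G_q(\min(x,y))-G_q(x)G_q(y)}{2xf_q(x)}.
$$
For $x\le y$ this equals
$$
g(x)=\frac{1-G_q(y)}2\int_0^1s^{q/2-1}e^{x(1-s)/2}\,ds,
$$
and this formula extends the solution to $x\le0$.

If $x\le q/8$, then $e^{x(1-s)/2}\le s^{-q/16}$. Hence $|g^{(j)}(x)|\le Cq^{-j-1}$ for $j=0,1,2$.

For $x>0$, the identities
$$
2xf_q(x)=\int_0^x(q-s)f_q(s)\,ds=\int_x^\infty(s-q)f_q(s)\,ds
$$
give $|(x-q)g(x)|\le1$. By (19), $|g'(x)|\le1/x$. These two bounds imply $|g(x)|\le Cq^{-1/2}$ for $x\ge q/8$. Differentiating (19), we conclude that for all real $x\ne y$,
$$
|g(x)|\le\frac C{\sqrt q},\qquad |g'(x)|\le\frac Cq,\qquad
|g''(x)|\le\frac{C}{q^{3/2}}\Bigl(1+\frac{|x-q|}{\sqrt q}\Bigr).\tag{20}
$$
At $y$, the function $g'$ has a jump of size $1/(2y)\le C/q$.

**Step 2.** Apply (7) with $F=g(\bar S)$. The polynomial $\bar S$ is not constant, so its law has no atoms. By (15) and (19),
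$$
\Pr(\bar S\le y)-G_q(y)=-E\{Rg'(\bar S)\}+O(n^{-4}),\qquad R=u^\top\nabla\bar S-2\bar S.
$$
Since $V^\top\nabla Q=2Q$, the expansions (16) and Hölder's inequality give
$$
R=n^{-1/2}\bigl(V^\top\nabla D-2D-V^\top B\bigr)+O_2(q/n).
$$

We next describe the term in brackets. Let $T$ be the symmetrisation of $-(\kappa'+\kappa'')/2$. Let $T'_{abc}$ be $T_{abc}$ multiplied by the number of indices among $a,b,c$ that are at most $q$. Then
$$
V^\top\nabla\langle T,H\rangle=\langle T',H\rangle+6\sum_c\sum_{a\le q}T_{aac}Z_c,\qquad
V^\top B=\langle\kappa'',H\rangle.
$$
The sum $\sum_{a\le q}T_{aac}$ equals $-\omega_c/2$ for $c\le q$, and $-\omega_c/3$ otherwise. The constant term of $D$ is $O(q/\sqrt n)$. Consequently,
$$
R=n^{-1/2}R_0+O_2(q/n),\qquad R_0=\omega_0^\top Z+\langle T_0,H\rangle.
$$
Here $|\omega_0|\le C\sqrt q$ and $|(T_0)_{abc}|\le C|\kappa_{abc}|$, and $(T_0)_{abc}=0$ when all three indices exceed $q$. In particular, $|T_0|\le C\sqrt q$ and $|\langle T_0,\kappa\rangle|\le Cq$. By (8), $\|R_0\|\le C(\sqrt q+q/\sqrt n)$.

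Using (20), we arrive at
$$
|\Pr(\bar S\le y)-G_q(y)|\le n^{-1/2}\bigl|E\{R_0g'(\bar S)\}\bigr|+C/n.\tag{21}
$$
If $q\ge n$, the right side is at most $C/n$.

**Step 3.** Let $q<n$. Then $R_0$ and $\nabla R_0$ are $O_8(\sqrt q)$. We show that $|E\{R_0g'(\bar S)\}|\le Cn^{-1/2}$.

We begin with a concentration bound. If $w\ge0$ is a polynomial with $\|w\|+\|\nabla w\|\le C$, then
$$
E\bigl[w\,1\{|Q-y|\le s\}\bigr]\le Cs/\sqrt q,\qquad s>0.\tag{22}
$$
This is immediate if $s>q/10$. Otherwise, let $\psi(x)$ be the length of $[y-s,y+s]\cap(-\infty,x]$. By (7) and Lemma 2(a),
$$
2E\bigl[Qw\,1\{|Q-y|\le s\}\bigr]=E\bigl[\psi(Q)\{w\,\delta V-V^\top\nabla w\}\bigr]\le Cs\sqrt q.
$$
Since $Q\ge q/10$ on the event in question, (22) follows.

We now replace $\bar S$ by $Q$. Put $\eta=(q/n)^{1/2}$ and $\zeta=(\bar S-Q)/\eta$. By (16), $\zeta$ and $\nabla\zeta$ are $O_8(1)$. Thus (22) applies to $w=1+R_0^2/q+\zeta^4$. We have $|R_0|(1+\zeta^2)\le C\sqrt q\,w$ and
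$$
1\{|Q-y|\le\eta|\zeta|\}\le4(1+\zeta^2)\sum_{j\ge0}4^{-j}1\{|Q-y|\le2^j\eta\}.
$$
Therefore $E[|R_0|\,1\{|Q-y|\le|\bar S-Q|\}]\le C\eta$. This controls the contribution of the jump of $g'$. The bound on $g''$ in (20) and Hölder's inequality control its continuous part. Together they give
$$
\bigl|E[R_0\{g'(\bar S)-g'(Q)\}]\bigr|\le C\eta/q\le Cn^{-1/2}.
$$

Finally, let $Z^\circ=(V^\circ,W)$, where $V^\circ\sim N_q(0,I)$ is independent of $W$. Regard $F=R_0g'(Q)$ as a function of $Z$. Every term of $R_0$ is either odd in $V$ or linear in $W$, so $EF(Z^\circ)=0$. Both $Z$ and $Z^\circ$ are isotropic and log-concave, and $ER_0(Z^\circ)=0$. Hence (P) and (20) give $\|F(Z)\|+\|F(Z^\circ)\|\le Cq^{-1/2}$.

Apply the Gaussian logarithmic Sobolev inequality (Gross, 1975) conditionally on $W$. It bounds the relative entropy of $Z$ with respect to $Z^\circ$ by $\frac12E|\rho_1-V|^2$, which is at most $Cq/n$ by (6). The $L^2$ distance between the square roots of the two densities is therefore at most $C\eta$. By the Cauchy–Schwarz inequality,
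$$
|EF(Z)|\le C\eta\bigl(\|F(Z)\|+\|F(Z^\circ)\|\bigr)\le Cn^{-1/2}.
$$

Thus (21) is at most $C/n$ for all $q$ allowed by (3) and all $y\ge q/5$. By (15), $\Pr(|S_u-\bar S|>n^{-2})\le n^{-2}$. The densities $f_q$ are uniformly bounded on $[1/5,\infty)$. Taking $y=x\pm n^{-2}$ proves (4). ∎

### Proof of Corollary 2

Let $y=G_q^{-1}(1-\gamma)$ and $s=q^{1/2}n^{-1/4}$. If the two tests disagree, then $|S_u-Q|>s$ or $|Q-y|\le s$. By Theorem 1 and (22) with $w=1$, whose proof holds for all $q$, this has null probability at most $Cn^{-1/4}$. The probability also tends to zero under any contiguous sequence.

For the stated alternatives, $\xi^\top x_i$ is log-concave with bounded variance. The log-likelihood ratio is therefore
$$
n^{-1/2}\xi^\top(t-E_\theta t)-\tfrac12\xi^\top K\xi+o(1).
$$
Lyapunov's theorem applies jointly to this variable and $V$. Le Cam's lemmas, applied along subsequences, give contiguity and the noncentral limit of $Q=|V|^2$. Since $q$ is fixed, $S_u-Q\to0$ in probability. ∎

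## Appendix 2

### Proof of Theorem 2

It suffices to prove (6). That statement gives $E\rho=0$ and $E(\rho Z^\top)=I$. Hence $\operatorname{Cov}(\rho)=I+\operatorname{Cov}(\rho-Z)$, and (5) follows because $A^\top A=K^{-1}$.

Define
$$
b_r=\sup E\{v^\top\nabla F(X_1+\cdots+X_r)\}.
$$
The supremum is over unit vectors $v$ and functions $|F|\le1$ with bounded continuous gradient. Thus $b_r$ is the largest directional total variation of the density of the sum. It is nonincreasing in $r$.

**Step 1.** We show that $b_1\le Cp$. By adding a small Gaussian vector, rescaling and passing to the limit, we may assume that $X_1$ has a smooth positive density $e^{-\varphi}$. Convexity gives
$$
X_2^\top\nabla\varphi(X_1)\le
\bigl\{X_1^\top\nabla\varphi(X_1)-\varphi(X_1)+\varphi(0)\bigr\}
+\bigl\{\varphi(X_2)-\min\varphi\bigr\}.
$$
Both terms on the right are nonnegative.

Integration by parts gives $E\{(X_1-x)^\top\nabla\varphi(X_1)\}=p$ for every fixed $x$. Since $\varphi(0)\le E\varphi(X_1)$, the first term has mean at most $p$. Taking $x$ to be a minimiser of $\varphi$ and using convexity, we see that the second also has mean at most $p$.

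By (M), the positive part of $v^\top X_2$ has mean at least $c|v|$. Hence $E|\nabla\varphi(X_1)|\le Cp$, which proves the claim.

**Step 2.** By (P), the functional $\nabla F\mapsto E\{(v^\top X_1)F(X_1)\}$ has norm at most $\beta^{1/2}|v|$ in $L^2$. As in Courtade et al. (2019), the Riesz representation theorem gives a matrix function $\tau$ such that
$$
E\{(v^\top X_1)F(X_1)\}=E\langle\tau(X_1)v,\nabla F(X_1)\rangle,\qquad
E|\tau(X_1)v|^2\le\beta|v|^2.\tag{23}
$$
Taking $F$ linear shows that $E\tau(X_1)=I$.

Let $\bar X$ and $\bar\tau$ be the averages of $X_i$ and $\tau(X_i)$ over $i\le k$. Evaluate $F$ at $X_1+\cdots+X_{k+r}$. By (23),
$$
E(v^\top\nabla F)=E\{(v^\top\bar X)F\}+E\langle v-\bar\tau v,\nabla F\rangle.
$$
The vector $v-\bar\tau v$ is independent of the last $r$ summands, and its second moment is at most $\beta|v|^2/k$. Conditioning on the first $k$ summands gives
$$
b_{k+r}\le k^{-1/2}+(\beta/k)^{1/2}b_r.\tag{24}
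$$
With $k=\lceil4\beta\rceil$, this implies $b_{k+r}\le(1+b_r)/2$. Starting from Step 1 and iterating, we obtain $b_r\le2$ for $r\ge C\log(2p)$. One more application of (24), with $k=r$, yields
$$
b_r\le Cr^{-1/2}\qquad\text{for } r\ge C\log(2p).
$$

**Step 3.** We use the following result of Bobkov, Chistyakov and Götze (2014). If three independent real variables have densities with total variations $B_1,B_2,B_3$, then their sum has Fisher information at most $(B_1B_2+B_1B_3+B_2B_3)/2$.

Fix a unit vector $v$. Form three sums over disjoint blocks of $r=\lfloor n/3\rfloor$ observations. Condition on their projections on $v^\perp$, and on any unused observations. The total variations $B_i$ of the three conditional densities are independent, and $EB_i\le b_r$. The cited bound and the Cauchy–Schwarz inequality give, for smooth compactly supported $F$,
$$
|E\{v^\top\nabla F(Z)\}|\le(3n/2)^{1/2}b_r\|F(Z)\|\le C\|F(Z)\|.
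$$
Hence the density of $Z$ is weakly differentiable, and $\|v^\top\rho\|\le C$. Since $Z$ has moments of all orders, the identity in (6) follows by approximation.

To obtain the rate, split the sample into two halves $I_1$ and $I_2$, and put
$$
w_j=n^{-1}\sum_{i\in I_j}\{\tau(X_i)v-v\}.
$$
Then $\|w_j\|\le(\beta/n)^{1/2}$. By (23),
$$
E\{v^\top(Z-\rho)F(Z)\}=\sum_{j=1}^2E\{w_j^\top\nabla F(Z)\}.
$$
Condition on the half $I_j$, and apply the bound just proved to the other half. Each term on the right is at most $C\|w_j\|\,\|F(Z)\|$ in absolute value. By duality, $\|v^\top(Z-\rho)\|\le Cn^{-1/2}$. This proves (6). ∎
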